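\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb X}
\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Fb}{\overline{\mathcal F}}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Collapse of Depth in Variation-Constrained\\ Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk bounds for variation-constrained networks assume that the regression function has finite variation at the depth used for training. We ask how this assumption depends on the depth, for logistic networks of arbitrary width whose neurons have $\ell_1$-bounded incoming weights. We show that every $L$-layer network of variation $V$ is exactly a four-layer network, of possibly infinite width, whose variation is bounded in terms of $L$ and $V$ alone. The number four is optimal. With three layers an exact representation still exists, but its worst-case variation is $e^{\Theta(d)}$ in input dimension $d$. Two layers suffice only when $d=1$. On binary inputs, the dimension-free collapse occurs at three layers and uses finite networks. In the other direction, adding a layer raises the variation from $V$ to at most $V+3\sqrt V$, which confirms a suggestion of Li and Ding. To our knowledge, earlier depth reductions for these networks were approximate, with a cost that diverges as the error tends to zero.
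\end{abstract}

\section{Introduction}

Consider estimating a function $f_*$ on $[-1,1]^d$ from $n$ independent observations
$$y_i=f_*(x_i)+\varepsilon_i .$$
Li and Ding~\cite{LD} studied least squares over the class $\F_L(V)$ of $L$-layer sigmoidal networks of arbitrary width in which the weights entering each neuron have $\ell_1$ norm at most $V$. The count $L$ includes the linear output layer. They proved that the mean squared error is $O(n^{-1+2\delta})$ for every $\delta>0$, provided that $f_*$ belongs to the class. The least $V$ for which it does is the variation of $f_*$. This number is defined for a fixed $L$, which the statistician has to choose. We therefore ask the following.

\textit{If a function has bounded variation at one depth, at which other depths is its variation bounded?}

\subsection{Background of depth in neural networks}

Most of the literature suggests that different depths give different models. Three layers can be exponentially more efficient than two in terms of width~\cite{ES,Dan}, and an exponential hierarchy across depths was recently proved for ReLU networks~\cite{Saf}. A separation between two and three layers in terms of norm, with unlimited width, was given in~\cite{Par}. For finite sigmoidal networks satisfying genericity conditions, the computed function even determines the architecture~\cite{Fef}; see also~\cite{VB}.

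It is not clear that a deeper variation-constrained class contains a shallower one. Two ReLU neurons transmit a signal unchanged, so the multi-layer ReLU spaces of~\cite{EW} are nested. Logistic neurons with bounded weights cannot do this. Li and Ding~\cite[Section II-E]{LD} noted the lack of a theory for the size of $\F_L(v)$ and suggested that it is at least as expressive as $\F_2(v')$ for some $v'$.

\subsection{Related results on depth reduction}

Deep sigmoidal networks with bounded weights can be approximated by polynomial networks~\cite{LSS} and by networks with one hidden layer~\cite{Ven}. In both cases the bounds on size and weights diverge as the error tends to zero. For certain entire activation functions, Zhang, Lee and Jordan~\cite{ZLJ} embedded the deep class exactly in a ball of a kernel space. For the logistic function, which has complex poles, they obtained an approximation. In the kernel regime, deep and shallow ReLU networks generate essentially the same space~\cite{BB}.

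The closest result we know is due to Nakhleh and Nowak~\cite{NN}. They proved that in dimension one, deep ReLU variation spaces coincide with the shallow space, and they transferred this to several other activations. Their spaces allow arbitrarily steep neurons and thus differ from the classes of~\cite{LD}. We know of no earlier exact collapse of variation-constrained sigmoidal classes in more than one dimension.

\subsection{Main contributions}

We determine the depths at which the variation remains finite, and those at which it remains bounded as $d$ grows. Fix $L\ge4$ and a sufficiently large $V$. The table gives the variation needed, in the worst case, to express a member of $\F_L(V)$ at another depth. Uniform limits of networks with a common weight bound are allowed.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & two layers & three layers & four or more layers\\
\midrule
exactly on $[-1,1]$ & $O(1)$ & $O(1)$ & $O(1)$\\
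exactly on $[-1,1]^d$, $d\ge2$ & $\infty$ & $e^{\Theta(d)}$ & $O(1)$\\
exactly on $\{-1,1\}^d$ & $\ge e^{cd}$ & $O(1)$ & $O(1)$\\
within $\epsilon$, uniformly in $d$ & $\ge\epsilon^{-1/6}$ & $\le\log^{O(1)}(1/\epsilon)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}
There are three consequences. First, the assumption of finite variation is the same assumption at every depth $L\ge3$. Second, the fourth layer saves an exponential factor in $d$, while further layers save at most a factor independent of $d$. Third, a four-layer estimator with a fixed constraint can learn a target of any given depth without approximation error.

The proofs replace the activation by a polynomial, as in~\cite{LSS}. We measure the resulting error in a Banach algebra whose elements are themselves four-layer networks, so that the error can be represented exactly. Splitting a function into a polynomial and a small remainder in this way follows the classical proof of the Wiener--L\'evy theorem~\cite{Kat}. To reach three layers, we bound the norm of a polynomial in the first-layer neurons by the Shtarkov sum of a logistic regression model.

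Section~\ref{sec:form} defines the classes. Section~\ref{sec:main} proves the collapse at four layers and states the lower bounds. Section~\ref{sec:few} treats fewer layers, and Section~\ref{sec:con} lists open problems.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}

Let $\X=[-1,1]^d$. Closures are taken in the uniform norm on $\X$. The letters $C,c$ denote positive absolute constants that may change between occurrences. For a set $S$ of continuous functions, $\co S$ is the closure of the set of finite sums $\sum_ja_js_j$ with $s_j\in S$, $a_j\in\RR$ and $\sum_j|a_j|\le1$. Allowing complex $a_j$ gives $\co_{\mathbb C}S$. These hulls contain the integrals of bounded continuous families in $S$ against measures of total variation at most one.

\subsection{Deep neural network model class}

Let $\sigma(z)=1/(1+e^{-z})$, and let $\A(V)$ be the set of functions $w^\top x+b$ with $\|w\|_1+|b|\le V$. Put $\F_1(V)=\A(V)$ and
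$$\F_{L+1}(V)=\Bigl\{b+\sum_{j=1}^rw_j\sigma(h_j):\ r\ge1,\ h_j\in\F_L(V),\ \|w\|_1+|b|\le V\Bigr\}.$$
In~\cite{LD} a bias costs $|b|/\sigma(0)$, which changes $V$ by at most a factor of two.

\subsection{Variation at a given depth}\label{sub:var}

Let $\Fb_L(V)$ be the closure of $\F_L(V)$, and define
$$V_L(f)=\inf\{V:\ f\in\Fb_L(V)\}.$$
Taking the closure admits infinite width, which is natural in view of~\cite{Fef}. It does not change the minimum of the empirical risk. Indeed, the restrictions of $\F_L(V)$ to a finite set form a compact set, by induction on $L$, because the convex hull of a compact subset of $\RR^n$ is compact. On any finite set, every member of $\Fb_L(V)$ therefore agrees with a member of $\F_L(V)$.

\subsection{Activation function}

In the proofs it is convenient to use $\tanh$. Define
$$\N(S)=\co\bigl(\{1\}\cup\{\tanh h:h\in S\}\bigr),\qquad \T_1(V)=\A(V),\qquad \T_{L+1}(V)=V\N(\T_L(V)).$$
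Thus $\T_L(V)$ is the closure of the finite $L$-layer $\tanh$ networks of variation at most $V$. The identities $2\sigma(z)=1+\tanh(z/2)$ and $\tanh z=\sigma(2z)-\sigma(-2z)$ give
\begin{equation}\label{eq:FT}
\Fb_L(V)\subset\T_L(V)\subset\Fb_L(4V).
\end{equation}
We will use the classical formula
\begin{equation}\label{eq:four}
\tanh v=\int_0^\infty\frac{\sin(\xi v)}{\sinh(\pi\xi/2)}\,d\xi,\qquad v\in\RR,
\end{equation}
and the bounds
\begin{equation}\label{eq:strip}
|\tanh z|\le1,\qquad|\tanh'z|\le2\qquad\text{for }|\Im z|\le\pi/4 .
\end{equation}
For $0<\alpha\le1/4$, let $\Omega_\alpha=\{x+iy:|y|<\alpha(1+|x|)\}$. Since $|\cosh z|^2=\cosh^2x-\sin^2y$ and $1+|x|\le2\cosh x$, every $z=x+iy\in\Omega_\alpha$ satisfies
\begin{equation}\label{eq:cone}
\begin{gathered}
|\cosh z|^2\ge(1-4\alpha^2)\cosh^2x,\qquad|\tanh z|\le2/\sqrt3,\qquad|\tanh'z|\le\tfrac43\sech^2x,\\
|\tanh z-\tanh x|\le\tfrac43\alpha(1+|x|)\sech^2x\le3\alpha .
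\end{gathered}
\end{equation}

\subsection{Auxiliary function classes}

\textit{Polynomials in the first-layer neurons.} Let
$$\cP_D(V)=\co\Bigl\{\prod_{j=1}^p\tanh u_j:\ 0\le p\le D,\ u_j\in\A(V)\Bigr\}.$$

\textit{Mixtures of exponentials.} Call a bounded set $U$ of real continuous functions \emph{admissible} if $U=\co U$ and $1\in U$. For such a set, define
$$\cE(U)=\co_{\mathbb C}\{e^{-\lambda}e^{i\lambda g}:\ \lambda\ge0,\ g\in U\}.$$
This set increases with $U$. It is closed under multiplication because $U$ is convex. Being also closed, bounded and absolutely convex, it is the unit ball of a Banach algebra, a version of Beurling's weighted Fourier algebra. The norm $\|\cdot\|_{\cE(U)}$ dominates the uniform norm, and
\begin{equation}\label{eq:exp}
\|e^{i\xi g}\|_{\cE(U)}\le e^{|\xi|},\qquad g\in U,\ \xi\in\RR .
\end{equation}

\textit{Ridge functions.} For $\phi$ holomorphic on $\Omega_\alpha$ and real on $\RR$, put
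$$\phi^*(x)=\sup_{|y|<\alpha(1+|x|)}|\phi'(x+iy)|,\qquad\|\phi\|_\alpha=\sup_{\Omega_\alpha}|\phi|+\int_\RR\phi^*(x)\,dx .$$
The set $\U_\alpha(V)=\co\{\phi(u):\|\phi\|_\alpha\le1,\ u\in\A(V)\}$ is admissible. By \eqref{eq:cone}, $\|\tanh\|_\alpha\le4$. If $\|\phi\|_\alpha\le1$, the chain rule gives $\|\arcsin(\phi/2)\|_\alpha\le1$. Writing $\phi=2\sin(\arcsin(\phi/2))$ and using \eqref{eq:exp} and $2e<6$, we obtain
\begin{equation}\label{eq:self}
\U_\alpha(V)\subset6\,\cE(\U_\alpha(V)),\qquad\tanh u\in24\,\cE(\U_\alpha(V))\quad\text{for }u\in\A(V).
\end{equation}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $L\ge2$. The following hold in every input dimension $d$.
\begin{enumerate}
\item[(i)] For $V\ge2$, we have $\Fb_L(V)\subset\Fb_4(V')$ with $V'=\exp\{(LV)^{CL}\}$.
\item[(ii)] For $V>0$, we have $\Fb_L(V)\subset\Fb_{L+1}(V+3\sqrt V)$.
\end{enumerate}
\end{theorem}

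\begin{remark}[Difference from universal approximation]
Part (i) says that one bound $V'$ serves for every accuracy, every dimension and every width of the original network. Universal approximation gives no such bound. For example, $V_L(f)=\infty$ for all $L\ge2$ when $f$ is a nonconstant affine function, since members of $\Fb_L(V)$ continue analytically to bounded functions on $\RR^d$ (see the proof of Lemma~\ref{lem:limit}).
\end{remark}

\begin{remark}[Adding layers]
The map $V\mapsto V+3\sqrt V$ is an increasing bijection of $(0,\infty)$. By part (ii), for all $v>0$ and $L\ge2$ there is a $v'>0$ with $\Fb_2(v')\subset\Fb_L(v)$. For fixed $L$, one can take $v'/v\to1$ as $v\to\infty$. This proves the suggestion of~\cite{LD} for the closed classes.
\end{remark}

\begin{remark}[Statistical risk when the depth is misspecified]
Suppose that $f_*\in\Fb_L(V)$ and that the noise is bounded, centered and independent of the inputs. Let $\hat f_n$ be a least squares estimator over $\F_4(V')$. By part (i), its empirical risk is at most that of $f_*$, so the usual bounds for a correctly specified model apply. For fixed $d$, \cite[Theorem III.1]{LD} gives mean squared error $O(n^{-1+2\delta})$. The Rademacher bounds for $\ell_1$-constrained networks~\cite{NTS} give $O(\sqrt{\log(2d)/n})$, with a constant independent of $d$. These rates are known when the depth is correct. Theorem~\ref{thm:main} makes them available at every training depth of at least four.
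\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) rests on three lemmas.
\begin{itemize}
\item The ridge functions defined above need one hidden layer.
\begin{lemma}[Proved in Appendix~\ref{app:ridge}]\label{lem:ridge}
For $0<\alpha\le1/4$ and $V\ge1$, we have $\U_\alpha(V)\subset(C/\alpha)\,\N(\A(CV/\alpha))$.
\end{lemma}
\item Passing from $U$ to $\cE(U)$ costs one further layer.
\begin{lemma}[Proved in Appendix~\ref{app:layer}]\label{lem:layer}
Let $U$ be admissible, with $U\subset K\cE(U)$ for some $K\ge2$. Then every real function in $\cE(U)$ belongs to $4K\,\N(4KU)$.
\end{lemma}
\item Networks of all depths have a common form.
\begin{lemma}[Proved in Appendix~\ref{app:form}]\label{lem:form}
For $L,V\ge2$, there are integers $K\le CV^2$, $V_0\le CV$, $D\le(LV)^{CL}$ and $R\le\exp\{(LV)^{CL}\}$, all positive and independent of $d$, such that
$$\T_L(V)\subset K\,\cE\bigl(R\,\cP_D(V_0)\bigr).$$
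\end{lemma}
\end{itemize}

Let $U=\U_{1/4}(V_0)$, and let $W$ be the admissible set of real functions in $\cE(U)$. By \eqref{eq:self} and Lemmas~\ref{lem:ridge} and~\ref{lem:layer},
\begin{equation}\label{eq:W}
\cP_D(V_0)\subset24^DW,\qquad W\subset24\,\N(24U),\qquad U\subset C\,\N(\A(CV_0)).
\end{equation}
The Taylor coefficients of $\arcsin$ are nonnegative. Hence, for $g\in W$,
$$\|\arcsin(g/2)\|_{\cE(U)}\le\arcsin(1/2)<1,$$
so $\arcsin(g/2)\in W$. As in \eqref{eq:self}, it follows that $W\subset6\,\cE(W)$.

Put $S=24^DR$. Then $SW\subset6S\,\cE(SW)$, and Lemma~\ref{lem:form} gives $\T_L(V)\subset K\cE(SW)$. Applying Lemma~\ref{lem:layer} to $SW$ yields
$$\T_L(V)\subset24KS\,\N(24S^2W).$$
Together with \eqref{eq:W}, this is a four-layer representation whose successive layers have weight bounds $CV_0$, $C$, $576S^2$ and $24KS$. Part (i) now follows from \eqref{eq:FT}.

For part (ii), let $a>0$ and define
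$$g_a(z)=\int_{-a}^a\sigma(z+t)\,dt-a=\log\frac{1+e^{z+a}}{e^z+e^a}.$$
Substitution gives $\tanh(g_a(z)/2)=\tanh(a/2)\tanh(z/2)$, the rule for combining log-likelihood ratios in iterative decoding~\cite{HOP}. With $\kappa=\coth(a/2)\le1+2/a$, it reads
$$\sigma(z)=\kappa\,\sigma(g_a(z))-(\kappa-1)/2 .$$
Apply this identity to every neuron in the last hidden layer of a member of $\F_L(V)$. The shifted neurons have weight bound $V+a$, the new layer has bound $3a$, and the output has bound $V(1+3/a)$. Taking $a=\sqrt V$ and passing to closures completes the proof.
\end{proof}

We finish this section by showing that the number four cannot be lowered. For $d\ge2$ and $m=\lfloor d/2\rfloor$, let
$$h_d(x)=\frac1m\sum_{j=1}^m\tanh(x_j)\tanh(x_{m+j}),\qquad f_d(x)=\tanh(12\,h_d(x)).$$

\begin{proposition}[Lower bounds on the variation]\label{prop:lower}
For all $d\ge2$, we have $V_3(h_d)\le C$, $V_2(h_d)=\infty$ and $V_4(f_d)\le C$. For all sufficiently large $d$, we have $V_3(f_d)\ge e^{cd}$.
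\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Results for Fewer Layers and the Dependence on $d$}\label{sec:few}

Proposition~\ref{prop:lower} leaves open whether three layers suffice in a fixed dimension. They do, and the exponential lower bound has the right order.

\begin{theorem}\label{thm:three}
Let $L,V\ge2$ and $f\in\Fb_L(V)$.
\begin{enumerate}
\item[(i)] In every dimension, $V_3(f)\le\exp\{d\,(LV)^{CL}\}$.
\item[(ii)] If $d=1$, then $V_2(f)\le C(2V)^{2L+1}$.
\end{enumerate}
Moreover, a function on $[-1,1]$ has finite variation at one depth $L\ge2$, and hence at all of them, if and only if it is the restriction of some $\phi$ with $\|\phi\|_\alpha<\infty$ for some $\alpha\in(0,1/4]$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

\begin{remark}[The functions of finite variation]
Write $\mathcal B_L=\{f:V_L(f)<\infty\}$. Our results give
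$$\mathcal B_2\subset\mathcal B_3=\mathcal B_4=\mathcal B_5=\cdots,$$
and the first inclusion is strict exactly when $d\ge2$. In the representation of part (i), the dimension affects only the weight bound of the output layer.
\end{remark}

The exponential cost of three layers concerns exact representation on a continuous domain. It disappears if either requirement is relaxed.

\begin{proposition}[Binary inputs and approximation]\label{prop:relax}
Let $L,V\ge2$ and $f\in\Fb_L(V)$.
\begin{enumerate}
\item[(i)] On $\{-1,1\}^d$, the function $f$ agrees with a finite network in $\F_3(\exp\{(LV)^{CL}\})$. For large $d$, a two-layer network that agrees there with $f_d$ has variation at least $e^{cd}$.
\item[(ii)] There is a constant $\Lambda$, depending only on $L$ and $V$, such that for $0<\epsilon<1/3$ the function $f$ is within $\epsilon$ of $\F_3(\Lambda\log^\Lambda(1/\epsilon))$ uniformly on $\X$. For small $\epsilon$ and $d=2\lfloor2\log_2(1/\epsilon)\rfloor$, a two-layer network within $\epsilon$ of $f_d$ has variation at least $\epsilon^{-1/6}$.
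\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:relax}.
\end{proof}

\section{Conclusion}\label{sec:con}

For variation-constrained logistic networks, the set of representable functions stops growing at three layers, and the cost of representation becomes independent of the dimension at four. Three questions remain. First, we have no matching lower bound for the dependence on $L$ and $V$ in Theorem~\ref{thm:main}(i), so further layers may be valuable when $V$ grows with $d$. Second, the proofs use the poles of the logistic function, and we do not know which other smooth activations admit a collapse. Third, we have not determined the exact order of the three-layer variation needed for accuracy $\epsilon$.

\appendices

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}

Say that a function on $\RR$ has \emph{cost} $M$ if it equals $a+\int\tanh(sv+b)\,d\nu(s,b)$ for a constant $a$ and a complex measure $\nu$ supported on $|s|+|b|\le M$, with $|a|+\|\nu\|\le M$. After taking real parts, it suffices to show that $\|\phi\|_\alpha\le1$ implies cost $C/\alpha$.

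\textit{Step 1: the arctangent.} Let $\mu$ be the M\"obius function, and put
$$M_0(y)=\sum_{k\le y}\frac{\mu(k)}k,\qquad M_1(y)=\sum_{k\le y,\ k\text{ odd}}\frac{\mu(k)}k .$$
The prime number theorem, in the form $|M_0(y)|\le Ce^{-c\sqrt{\log y}}$ for $y\ge1$~\cite[Section 6.2]{MV}, gives $\int_1^\infty|M_0(y)|\,dy/y<\infty$. Since $M_0(y)=M_1(y)-M_1(y/2)/2$, we have $M_1(y)=\sum_{j\ge0}2^{-j}M_0(2^{-j}y)$. The same integral is therefore finite for $M_1$.

M\"obius inversion gives $\sum_{k\text{ odd}}k^{-1}M_1(t/k)=1$ for $t\ge1$. We combine this with the partial fraction expansion
$$\tanh\frac{\pi v}{2y}=\frac4\pi\sum_{k\ge1\text{ odd}}\frac{vy}{v^2+k^2y^2}.$$
Its terms have one sign, so Fubini's theorem and the substitution $t=ky$ yield
$$\frac\pi4\int_1^\infty\tanh\Bigl(\frac{\pi v}{2y}\Bigr)M_1(y)\frac{dy}y=\int_1^\infty\frac{v\,dt}{v^2+t^2}=\arctan v .$$
Thus $\arctan$ has cost $C$.

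\textit{Step 2: the Cauchy kernel.} For $\Im\zeta>0$, we have $\Im\log(\zeta-v)=\pi/2+\arctan((v-\Re\zeta)/\Im\zeta)$. Take $\zeta=i+e^{i\theta}/2$ and expand the logarithm in powers of $e^{i\theta}$. Comparing first Fourier coefficients gives
$$k(v):=\frac1{i-v}=\frac{2i}\pi\int_0^{2\pi}\arctan\Bigl(\frac{2v-\cos\theta}{2+\sin\theta}\Bigr)e^{-i\theta}\,d\theta .$$
Hence $k$ has cost $C$. Since $\Im k(v)=-1/(1+v^2)$, so does
$$H(v)=\frac{\arctan v}\pi+\frac{v^2}{2(1+v^2)} .$$
The function $H$ is holomorphic on $\Omega_{1/4}$, where $|H(z)|\le C|z|$ and $|H(z)-\mathbf 1_{\Re z>0}|\le C/(1+|z|)$.

\textit{Step 3: a general $\phi$.} The domain $\Omega_\alpha$ is invariant under multiplication by numbers in $[-1,1]$. We can therefore define on it
$$\phi_0(z)=\phi(0)+\int_0^\infty\Bigl\{\phi'(t)H\Bigl(\frac z{1+t}\Bigr)-\phi'(-t)H\Bigl(\frac{-z}{1+t}\Bigr)\Bigr\}dt ,$$
which has cost $C$. Let $z=x+iy\in\Omega_\alpha$. Replacing $H(\pm z/(1+t))$ by $\mathbf 1_{t<\pm x}$ in this formula produces $\phi(x)$. Considering $t\ge|x|$ and $t<|x|$ separately gives
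$$\Bigl|H\Bigl(\frac{\pm z}{1+t}\Bigr)-\mathbf 1_{t<\pm x}\Bigr|\le C\min\Bigl\{\frac{1+|x|}{1+t},\frac{1+t}{1+|x|}\Bigr\}.$$
The minimum has integral at most $4$ against $dx/(1+|x|)$. Also, $|\phi(z)-\phi(x)|\le\alpha(1+|x|)\phi^*(x)$. Therefore $\phi_1=\phi-\phi_0$ satisfies
\begin{equation}\label{eq:decay}
\int_\RR\ \sup_{|y|<\alpha(1+|x|)}|\phi_1(x+iy)|\,\frac{dx}{1+|x|}\le C .
\end{equation}

Apply Cauchy's formula on $\Omega_{\alpha/2}\cap\{|\Re z|<r\}$. By \eqref{eq:decay}, the contribution of the vertical sides tends to zero along a sequence $r\to\infty$. Let $\Gamma$ be the curve $\zeta=x+iy$ with $y=\alpha(1+|x|)/2$, oriented from left to right. Conjugate symmetry gives, for real $v$,
$$\phi_1(v)=-\frac1\pi\Im\int_\Gamma\frac{\phi_1(\zeta)}{\zeta-v}\,d\zeta=-\frac1\pi\Im\int_\Gamma k\Bigl(\frac{v-x}y\Bigr)\frac{\phi_1(\zeta)}y\,d\zeta .$$
Here $(1+|x|)/y=2/\alpha$, and the measure $\phi_1(\zeta)\,d\zeta/y$ has total variation at most $C/\alpha$ by \eqref{eq:decay}. So $\phi_1$ has cost $C/\alpha$, as required.

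\subsection{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

Let $g\in U$, $\lambda\ge0$ and $B>\|g\|_\infty$. The function $\phi(\zeta)=e^{-\lambda}e^{i\lambda\zeta}$ is bounded by one on the rectangle $Q=\{|\Re\zeta|\le B,\ |\Im\zeta|\le1\}$. The residue theorem gives, pointwise on $\X$,
$$\phi(g)=\frac1{4i}\oint_{\partial Q}\phi(\zeta)\coth\frac{\pi(\zeta-g)}2\,d\zeta .$$
On the horizontal sides $\zeta=b\pm i$, of total length $4B$, the kernel equals $\tanh(\pi(b-g)/2)$. Its argument lies in $2(B+1)U$. On the vertical sides, of total length $4$, the kernel equals $\pm\{1+2q/(1-q)\}$, where $q=\omega e^{-\pi B\pm\pi g}$ for a constant $\omega$ with $|\omega|=1$.

Write $\N_B=\co_{\mathbb C}(\{1\}\cup\{\tanh h:h\in2(B+1)U\})$. We have shown that
\begin{equation}\label{eq:split}
\phi(g)=G+F,\qquad G\in(B+1)\N_B,
\end{equation}
where $F$ is an integral of the functions $2q/(1-q)$ against a measure of total variation at most one.

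Now take $B=K+1$. Since $\|g\|_{\cE(U)}\le K$, we have $\|q\|_{\cE(U)}\le e^{-\pi}$. Hence $\|F\|_{\cE(U)}\le2/(e^\pi-1)<1/2$. Let $\Delta\le1$ be the supremum of the uniform distances from members of $\cE(U)$ to $2(B+1)\N_B$. Every finite absolutely convex combination of the generators of $\cE(U)$ lies in $(B+1)\N_B+\frac12\cE(U)$. Such a function has distance at most $\Delta/2$ from $2(B+1)\N_B$. These combinations are dense in $\cE(U)$, so $\Delta\le\Delta/2$ and $\Delta=0$. Taking real parts and using $2(K+2)\le4K$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:form}}\label{app:form}

It suffices to treat finite $\tanh$ networks. By Lemma~\ref{lem:ridge}, there are an integer $V_0\in[V,CV]$ and an absolute constant $C_0\ge2$ with $\U_{1/4}(V)\subset C_0\cP_1(V_0)$. We omit $V_0$ from the notation. Put
$$C_1=\int_0^\infty\frac{(\xi+\sqrt\xi)\,e^\xi}{\sinh(\pi\xi/2)}\,d\xi<\infty,\qquad K=\bigl\lceil\max\{24V,(C_1V)^2\}\bigr\rceil .$$

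\textit{Step 1: a polynomial network.} Let $j\ge4$ be an integer, to be chosen below, such that $m=2Kj$ satisfies $m2^{-j}\le1$. With $e_j(a)=\sum_{p=0}^ja^p/p!$, define
$$P(z)=\int_0^j\frac{e_j(i\xi z/m)^m-e_j(-i\xi z/m)^m}{2i\sinh(\pi\xi/2)}\,d\xi .$$
This is a real odd polynomial of degree at most $k=mj$. The coefficient of $z^p$ in $e_j(i\xi z/m)^m$ has modulus at most $\xi^p/p!$. The absolute values of the coefficients of $P$ therefore sum to at most
$$\int_0^\infty\frac{\sinh\xi}{\sinh(\pi\xi/2)}\,d\xi=\tan1<2 .$$

To each pre-activation $h$ in layers $2,\dots,L$, including the output, we attach a function $\tilde h$. In layer $2$, let $\tilde h=h\in V\cP_1$. If $h=b+\sum_sw_s\tanh h_s$ lies in a later layer, let $\tilde h=b+\sum_sw_sP(\tilde h_s)$. If all $\tilde h_s\in M\cP_{D'}$ with $M\ge2V$, then $\tilde h\in2VM^k\cP_{kD'}\subset M^{k+1}\cP_{kD'}$. Thus every $\tilde h$ lies in $(R/2)\cP_D$, where
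$$D=(k+1)^L,\qquad R=\lceil C_0(2V)^D\rceil .$$
From now on $\|\cdot\|$ is the norm of $\cE(R\cP_D)$. None of the constants below depends on $R$ or $D$. By \eqref{eq:exp},
\begin{equation}\label{eq:half}
\|e^{i\xi\tilde h}\|\le e^{|\xi|/2},\qquad\xi\in\RR .
\end{equation}

\textit{Step 2: one neuron.} Suppose that $\|h\|\le K$ and $\|h-\tilde h\|\le\eta\le1/2$. Writing $e^{i\xi h}=e^{i\xi\tilde h}e^{i\xi(h-\tilde h)}$, we get
$$\|e^{i\xi h}\|\le e^{|\xi|},\qquad\|e^{i\xi h}-e^{i\xi\tilde h}\|\le e^{|\xi|/2}(e^{|\xi|\eta}-1)\le\eta|\xi|e^{|\xi|}.$$
Since $\sin(\xi h)=h\int_0^\xi\cos(th)\,dt$, we also have $\|\sin(\xi h)\|\le e^\xi\min\{1,K\xi\}\le e^\xi\sqrt{K\xi}$ for $\xi\ge0$. Formula \eqref{eq:four} now gives
\begin{equation}\label{eq:step}
\|\tanh h\|\le C_1\sqrt K,\qquad\|\tanh h-\tanh\tilde h\|\le C_1\eta .
\end{equation}

Next let $0\le\xi\le j$ and $a=\pm i\xi\tilde h/m$. Since $\|\tilde h\|\le2K$, we have $\|a\|\le\xi/j\le1$, and
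$$\|e_j(a)e^{-a}-1\|\le\frac{2e\|a\|}{(j+1)!}\le2^{-j}\|a\| .$$
Using \eqref{eq:half} and $m2^{-j}\le1$, we obtain
$$\|e_j(a)^m-e^{ma}\|\le e^{\xi/2}\bigl\{\exp(m2^{-j}\|a\|)-1\bigr\}\le4K2^{-j}\xi e^{\xi/2}.$$
By \eqref{eq:half}, the range $\xi>j$ contributes at most $Ce^{-j}$ in norm to the integral \eqref{eq:four} for $\tanh\tilde h$. Consequently,
\begin{equation}\label{eq:poly}
\|P(\tilde h)-\tanh\tilde h\|\le CK2^{-j}.
\end{equation}

\textit{Step 3: induction over the layers.} Define $\eta_2=0$ and $\eta_{l+1}=V(C_1\eta_l+CK2^{-j})$, so that $\eta_l\le(CV)^lK2^{-j}$. Choose $j=\lceil C_2L\log V\rceil$, with an absolute constant $C_2$ so large that $j\ge4$, $m2^{-j}\le1$ and $\eta_l\le1/2$ for $l\le L$.

We claim that $\|h\|\le K$ and $\|h-\tilde h\|\le\eta_l$ in layer $l$. For $l=2$, this follows from \eqref{eq:self}, because $\U_{1/4}(V)\subset R\cP_D$ and $24V\le K$. The induction step follows from \eqref{eq:step}, \eqref{eq:poly} and $V\max\{1,C_1\sqrt K\}\le K$. In particular, the output has norm at most $K$. Finally, $k\le CV^2L^2\log^2V$, which gives the stated bounds on $D$ and $R$.

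\section{Auxiliary Lemmas}

The first lemma shows that a network loses one layer at infinity. We write $\rho z$ for the coordinatewise product.

\begin{lemma}[Limits at infinity]\label{lem:limit}
Let $L\ge2$ and $V\ge1$. Let $f$ be real analytic on $\RR^d$, with $f|_\X\in\T_L(V)$. Suppose that $f(\rho z)\to G(z)$ as $\min_j\rho_j\to\infty$, for each $z\in\{-1,1\}^d$. Then $G$ is the restriction of a finite network in $\T_{L-1}(V)$.
\end{lemma}

\begin{proof}
Let $f_k\in\T_L(V)$ be finite networks converging to $f$ on $\X$. By \eqref{eq:strip} and induction over the layers, they are holomorphic and bounded by $V$ on the tube $\|\Im x\|_\infty<(2V)^{-L}$. Montel's theorem and the identity theorem show that $f_k\to f$ uniformly on compact subsets of $\RR^d$.

Let $A$ be large, and let $\log\rho_1,\dots,\log\rho_d$ be independent and uniform on $[A^2,2A^2]$. Fix $u(x)=w^\top x+b$ in $\A(V)$. Consider the number $1$ together with the nonzero numbers $|w_j|\rho_j$. With probability at least $1-d(d+1)/A$, any two of them differ by a factor of at least $e^A$. On that event there are two cases. If $1$ is the largest, then $|u(\rho z)-b|\le de^{-A}$ for all $z$. If $|w_j|\rho_j$ is the largest, then $\sign(w_j)z_j\,u(\rho z)\ge e^A-d-V$ for all $z$.

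Let $\ell_u(z)$ be $\tanh b$ in the first case, $\sign(w_j)z_j$ in the second, and $0$ off the event. Then $\ell_u\in\A(1)$ and
$$\mathbb E\max_z|\tanh u(\rho z)-\ell_u(z)|\le\epsilon_A,$$
where $\epsilon_A$ does not depend on $u$ and tends to zero as $A\to\infty$.

Replace each first-layer neuron $\tanh u$ of $f_k$ by $\ell_u$. This gives a random finite network $g_k\in\T_{L-1}(V)$ with $\mathbb E\max_z|f_k(\rho z)-g_k(z)|\le V^{L-1}\epsilon_A$. Letting $k\to\infty$ and then $A\to\infty$ shows that $G$ is a limit of restrictions of such networks. These restrictions form a compact set, as in Subsection~\ref{sub:var}.
\end{proof}

The next lemma uses the trace norm method from communication complexity; see~\cite{LS}.

\begin{lemma}[Two layers on binary inputs]\label{lem:trace}
Let $m=\lfloor d/2\rfloor$ be sufficiently large, let $6\le\kappa\le12$, and put $G_\kappa(z)=\tanh(\kappa m^{-1}\sum_{j\le m}z_jz_{m+j})$. If $V\ge1$, $g\in\T_2(V)$ and $|g-G_\kappa|\le2^{-m/2}$ on $\{-1,1\}^d$, then $V^2\ge e^{m/8}-1$.
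\end{lemma}

\begin{proof}
If $d$ is odd, fix the last coordinate. View a function of $(a,b)\in\{-1,1\}^m\times\{-1,1\}^m$ as a matrix, and let $\|\cdot\|_*$ be $2^{-m}$ times the sum of its singular values. Then $\|G\|_*\le2^{m/2}\max|G|$ and $\|p(a)q(b)\|_*\le\max|p|\max|q|$. The addition formula for the sine gives
$$\|\sin(\xi p(a)+\xi q(b))\|_*\le\xi(\max|p|+\max|q|),\qquad\xi\ge0 .$$
Since $\int_0^\infty\xi\,d\xi/\sinh(\pi\xi/2)=1$, formula \eqref{eq:four} gives $\|\tanh u\|_*\le V$ for $u\in\A(V)$. Hence $\|G_\kappa\|_*\le\|g\|_*+1\le V^2+1$.

On the other hand, $G_\kappa(a,b)=F(ab)$ with $F(t)=\tanh(\kappa m^{-1}\sum_jt_j)$. The characters of the cube diagonalize this matrix, so $\|G_\kappa\|_*$ is the sum of the absolute values of the Fourier--Walsh coefficients of $F$. Put $\theta=\kappa\xi/m$. By \eqref{eq:four}, each coefficient of odd degree $k$ equals
$$\pm\int_0^\infty\frac{\sin^k\theta\,\cos^{m-k}\theta}{\sinh(\pi\xi/2)}\,d\xi .$$
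Summing over the characters of odd degree,
$$\|G_\kappa\|_*\ge\int_0^\infty\frac{(\cos\theta+\sin\theta)^m-(\cos\theta-\sin\theta)^m}{2\sinh(\pi\xi/2)}\,d\xi .$$
Let $\xi_0=\pi m/(4\kappa)$. The numerator is nonnegative for $\xi\le2\xi_0$. For large $m$, it is at least $2^{m/2-1}$ when $|\xi-\xi_0|\le1$. The range $\xi>2\xi_0$ contributes at most $C2^{m/2}e^{-\pi\xi_0}$ in absolute value. Therefore $\|G_\kappa\|_*\ge c2^{m/2}e^{-\pi\xi_0/2}$ for large $m$. This exceeds $e^{m/8}$ for large $m$, because $(\log2)/2-\pi^2/48>1/8$.
\end{proof}

The last lemma is the only place where the dimension enters our upper bounds.

\begin{lemma}[Multilinear polynomials in neurons]\label{lem:multi}
Let $0<\gamma\le1$, $\alpha=\gamma/8$ and $S=C\gamma^{-2}$, with $C$ sufficiently large. For any $u_1,\dots,u_N\in\A(V)$, not necessarily distinct, and any complex multilinear polynomial $Q$,
$$\|Q(\tanh u_1,\dots,\tanh u_N)\|_{\cE(S\,\U_\alpha(V))}\le\gamma^{-d}e^{2\gamma N}\max_{s\in\{-1,1\}^N}|Q(s)| .$$
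\end{lemma}

\begin{proof}
Write $\|\cdot\|$ for the norm in the statement. By multilinearity, the function to be bounded is $\sum_sQ(s)p_s$, where
$$p_s(x)=\prod_{j=1}^N\frac{1+s_j\tanh u_j(x)}2=\prod_{j=1}^N\frac{e^{s_ju_j(x)}}{2\cosh u_j(x)} .$$
It suffices to prove that
\begin{equation}\label{eq:two}
\|p_s\|\le e^{\gamma N}\sup_{\RR^d}p_s\qquad\text{and}\qquad\sum_s\sup_{\RR^d}p_s\le\gamma^{-d}e^{\gamma N}.
\end{equation}

For $|\lambda|<1$, let $\psi_\lambda(z)=c_\lambda e^{\lambda z}/\cosh z$, normalized to have maximum one on $\RR$. It is unimodal on $\RR$, with its maximum where $\tanh z=\lambda$. Thus $\int_\RR|\psi_\lambda'|\le2$. By \eqref{eq:cone} and $\psi_\lambda'=(\lambda-\tanh)\psi_\lambda$, every $z=x+iy\in\Omega_\alpha$ satisfies
$$|\psi_\lambda(z)|\le(1-4\alpha^2)^{-1/2}\psi_\lambda(x)\le e^{\gamma/4},\qquad|\psi_\lambda'(z)|\le C\{|\psi_\lambda'(x)|+(1+|x|)\sech^2x\}.$$
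Hence $g=\arcsin(e^{-\gamma/2}\psi_\lambda)$ is holomorphic on $\Omega_\alpha$, with $\|g\|_\alpha\le C/\gamma\le\gamma S/2$. Since $\psi_\lambda=e^{\gamma/2}\sin g$, inequality \eqref{eq:exp} gives
\begin{equation}\label{eq:psi}
\|\psi_\lambda(u)\|\le e^\gamma,\qquad u\in\A(V).
\end{equation}

For $t>0$, let $x_t$ maximize $\log p_s(x)-t\|x\|_2^2$ over $\RR^d$, and put $\lambda_j=\tanh u_j(x_t)$. Stationarity means that $\sum_j(s_j-\lambda_j)\nabla u_j=2tx_t$. Substituting this into $p_s(x)/p_s(x_t)$ gives the identity
$$p_s(x)\,e^{-2tx_t^\top x}=p_s(x_t)\,e^{-2t\|x_t\|_2^2}\prod_{j=1}^N\psi_{\lambda_j}(u_j(x)).$$
By \eqref{eq:psi}, the right side has norm at most $e^{\gamma N}\sup p_s$. Since $t\|x_t\|_2^2\le-\log p_s(0)$, we have $tx_t\to0$ as $t\to0$. The left side therefore tends to $p_s$ uniformly on $\X$. The unit ball is uniformly closed, so the first bound in \eqref{eq:two} follows.

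The sum in the second bound is the Shtarkov sum~\cite{Sht} of a logistic regression model. Bounds of this kind are known (see~\cite[Section 4.1]{CPZ}), and we include a short argument. Let $\beta_1,\dots,\beta_N$ be independent with distribution function $(1+\tanh)/2$. For every $x$,
$$p_s(x)=\mathbb P\bigl(s_j(u_j(x)-\beta_j)>0\text{ for all }j\bigr)\le\mathbb P\bigl(\text{some }x'\in\RR^d\text{ has }s_j(u_j(x')-\beta_j)>0\text{ for all }j\bigr).$$
Any $N$ affine functions on $\RR^d$ realize at most $\sum_{k\le d}\binom Nk$ strict sign patterns~\cite[Section 6.1]{Mat}. This number is at most $\gamma^{-d}(1+\gamma)^N$. Summing over $s$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We have $h_d\in\cP_2(1)$. The inclusions \eqref{eq:W} also hold for $D=2$ and $V_0=1$. They give $h_d\in\T_3(C)$, and hence $f_d\in\T_4(C)$.

In the notation of Lemma~\ref{lem:limit}, the limit of $h_d$ is $m^{-1}\sum_jz_jz_{m+j}$. This function is not affine on $\{-1,1\}^d$, so $h_d\notin\T_2(V)$ for any $V$. The limit of $f_d$ is $G_{12}$. If $f_d\in\T_3(V)$ with $V\ge1$, then $G_{12}$ is the restriction of a member of $\T_2(V)$. Lemma~\ref{lem:trace} then gives $V^2\ge e^{m/8}-1$ for large $d$. The proposition follows from \eqref{eq:FT}.

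\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

\textit{Part (i).} Take $K,V_0,D,R$ from Lemma~\ref{lem:form}. Put $\theta=1/(2R)$ and $\gamma=\theta^2/(4D)$. Let $\alpha,S$ be as in Lemma~\ref{lem:multi}, let $U=\U_\alpha(V_0)$, and write $\|\cdot\|$ for the norm of $\cE(SU)$.

Suppose that $h$ is a finite convex combination of functions $q=\pm\prod_{j\le p}\tanh u_j$ with $p\le D$ and $u_j\in\A(V_0)$. Then $(1+i\theta h)^M$ is a convex combination of products $\prod_{k=1}^M(1+i\theta q_k)$. Treat each occurrence of a neuron as a separate variable. Each product is then multilinear in at most $DM$ variables, and its modulus at every sign vector is $(1+\theta^2)^{M/2}$. Lemma~\ref{lem:multi} gives
$$\|(1+i\theta h)^M\|\le\gamma^{-d}e^{2\gamma DM}(1+\theta^2)^{M/2}\le\gamma^{-d}e^{M\theta^2}.$$
By closure, this holds for all $h\in\cP_D(V_0)$.

For $\lambda\ge0$, let $r=\lambda R/\theta=\lambda/(2\theta^2)$. Then
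$$\|e^{i\lambda Rh}\|=\Bigl\|e^{-r}\sum_{M\ge0}\frac{r^M}{M!}(1+i\theta h)^M\Bigr\|\le\gamma^{-d}\exp\{r(e^{\theta^2}-1)\}\le\gamma^{-d}e^\lambda .$$
Thus $\cE(R\cP_D(V_0))\subset\gamma^{-d}\cE(SU)$. By \eqref{eq:self}, $SU\subset6S\,\cE(SU)$. Lemmas~\ref{lem:form} and~\ref{lem:layer} now give
$$\T_L(V)\subset24KS\gamma^{-d}\,\N(24S^2U).$$
By Lemma~\ref{lem:ridge}, the right side consists of three-layer networks with successive weight bounds $CV_0/\alpha$, $CS^2/\alpha$ and $24KS\gamma^{-d}$. Since $1/\gamma=16DR^2\le\exp\{(LV)^{CL}\}$, part (i) follows.

\textit{Part (ii) and the characterization.} Let $d=1$ and $\alpha=(2V)^{-L-1}$. Suppose first that $f\in\T_L(V)$ is a finite network. For $z=x+iy\in\Omega_\alpha$, a first-layer pre-activation $u=wz+b$ satisfies
$$|\Im u|\le\alpha(|w|+|wx|)\le\alpha V(1+|\Re u|).$$
By \eqref{eq:cone}, we have $|\Im\tanh u|\le3\alpha V$, $|\tanh u|\le2$ and $\int(\tanh u)^*\le3$. Using \eqref{eq:strip}, induction shows that the pre-activations in layer $l\ge2$ have imaginary part at most $\alpha(2V)^l<\pi/4$ in absolute value. Therefore $f$ is holomorphic on $\Omega_\alpha$, and the chain rule gives
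$$\|f\|_\alpha\le2V+3V(2V)^{L-2}\le(2V)^L .$$
Montel's theorem and Fatou's lemma extend this conclusion to every $f\in\T_L(V)$. Lemma~\ref{lem:ridge} then gives $V_2(f)\le C(2V)^L/\alpha$. The same lemma shows that $V_2(\phi)<\infty$ whenever $\|\phi\|_\alpha<\infty$ for some $\alpha$. Together with Theorem~\ref{thm:main}(ii), this proves the characterization.

\section{Proof of Proposition~\ref{prop:relax}}\label{app:relax}

On $\{-1,1\}^d$ we have $f_d=G_\kappa$ with $\kappa=12\tanh^21\in[6,12]$. Both lower bounds follow from Lemma~\ref{lem:trace}. In part (ii), we use $\epsilon\le2^{-m/2}$, $e^{m/16}\ge c\,\epsilon^{-1/(8\log2)}$ and $8\log2<6$.

\textit{Upper bound in (i).} By Subsection~\ref{sub:var}, we may assume that $f$ is a finite network. The function $F(x)=f(\tanh x_1,\dots,\tanh x_d)$ is real analytic and belongs to $\T_{L+1}(V)$. By Theorem~\ref{thm:main} and \eqref{eq:FT}, it belongs to $\T_4(V')$ with $V'=\exp\{(LV)^{CL}\}$. Its limit in the sense of Lemma~\ref{lem:limit} is the restriction of $f$ to $\{-1,1\}^d$. That restriction is therefore computed by a finite network in $\T_3(V')$, and hence by one in $\F_3(4V')$.

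\textit{Upper bound in (ii).} Let $T\ge1$, and let $\Lambda$ denote constants depending only on $L$ and $V$. Suppose that $U$ is admissible and that its members are bounded by $M$. In \eqref{eq:split} with $B=M+T$, we have $\|F\|_\infty\le2/(e^{\pi T}-1)<e^{-T}$. Hence
\begin{equation}\label{eq:approx}
\text{every real function in }\cE(U)\text{ is within }e^{-T}\text{ of }(B+1)\,\N(2(B+1)U).
\end{equation}
In particular, Lemma~\ref{lem:form} shows that $f$ is within $\Lambda e^{-T}$ of $\Lambda T\,\N(\Lambda T\,\cP_D(V_0))$.

For $u\in\A(V_0)$, delete the range $\xi<e^{-T}$ from the integral \eqref{eq:four} for $\tanh u$. This causes an error of at most $V_0e^{-T}$ on $\X$. By \eqref{eq:exp}, what remains lies in $CT\,\cE(\A(V_0))$. Multiply at most $D$ such functions and apply \eqref{eq:approx}. It follows that every member of $\cP_D(V_0)$ is within $\Lambda T^De^{-T}$ of $\Lambda T^{D+1}\N(\A(\Lambda T))$.

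Since $\tanh$ is $1$-Lipschitz, substitution shows that $f$ is within $\Lambda T^{D+2}e^{-T}$ of $\T_3(\Lambda T^{D+2})$. Taking $T$ to be a sufficiently large multiple of $\log(1/\epsilon)$ and using \eqref{eq:FT} completes the proof.

\end{document}
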